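# One Coin Shows That Top-$k$ Retrieval Determines No Memory Value

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a memory store would like to learn from its past successes and failures what each memory is worth. Behnam (2026) proved that this is impossible when the agent always retrieves $k$ memories: no Shapley value is identifiable, and none has a consistent estimator. That proof uses a kernel vector for the first claim and a small perturbation of a general outcome model for the second. We obtain both claims from one example. Memories are useless to one agent and equally helpful to another, yet on sets of size $k$ the two agents toss the same coin. The argument needs no kernel computation, no perturbation bound and no computation of dividends. It proves the full theorem, for every store size, retrieval size, resolution and retrieval rule.

## 1 Introduction

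An agent that prunes its memory needs a score for each entry. A standard choice is the Shapley value (Shapley, 1953), and the available evidence is a log of retrieved sets and outcomes. Theorem 1 of Behnam (2026) says that a log with a fixed retrieval size determines none of these values. This note asks *how little is needed to prove that theorem*.

The only proof we know is the original one. It first finds a vector in the kernel of the design matrix and applies the estimability criterion for linear models. It then perturbs a general outcome model along that vector, which creates three obligations. The perturbed probabilities must stay in $(0,1)$ for all queries, their average must keep the prescribed resolution, and the change must be converted from dividends to Shapley values.

These obligations are avoidable. A consistent estimator has to work in every model, so *we may choose the model in which it fails*. We choose one where memory does nothing, and compare it with one where success grows linearly with the number of memories retrieved. The Shapley values of both can be read off directly.

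**Table 1:** Success probabilities of two agents with four memories. At $k=2$, only the bold column is ever observed.

| Memories retrieved | 0 | 1 | **2** | 3 | 4 | Value of each memory |
|---|---|---|---|---|---|---|
| Memory is useless | 3/6 | 3/6 | **3/6** | 3/6 | 3/6 | 0 |
| Memory helps | 1/6 | 2/6 | **3/6** | 4/6 | 5/6 | 1/6 |

Table 1 contains the whole argument. Both agents produce fair coin tosses, and no procedure can turn the same tosses into $0$ for one agent and $1/6$ for the other.

Our contribution is this proof (Section 3 and Appendix B.1). The two rows differ by a multiple of $|S|-k$, the direction that Behnam already uses. We claim no new obstruction: the simplification is that one explicit pair replaces both the kernel argument and the perturbation argument. Appendix A credits the earlier ideas.

## 2 Background and Problem Formulation

**Preliminaries.** Let $[n]=\{1,\dots,n\}$. A set function $v$ on $[n]$ is *$d$-additive* if
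$$v(S)=\sum_{B\subseteq S,\ |B|\le d}\theta_B$$
for some numbers $\theta_B$, called its dividends. A function of the form $a+b|S|$ is $d$-additive for every $d\ge1$. The *Shapley value* $\varphi_i(v)$ is the mean of the marginal contribution $v(S\cup\{i\})-v(S)$, where $S$ is the set preceding $i$ in a uniformly random ordering of $[n]$.

**Setting.** We use the model of Behnam (2026), with $1\le k\le n$ and $d\ge1$. Episode $t$ consists of a query $q_t$, a retrieved set $S_t\subseteq[n]$ and an outcome $r_t\in[0,1]$. The query distribution and the retrieval rule are fixed but arbitrary. The rule may be random and may read the query and the entire past, including outcomes.

**Assumption 1 (Outcomes).** Given the past, $q_t$ and $S_t$, the mean of $r_t$ is $v_{q_t}(S_t)$, for a family of set functions $v_q$ with values in $[0,1]$.

**Assumption 2 (Resolution).** The average $v=\mathbb E_q\,v_q$ is $d$-additive.

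The source also asks for sub-Gaussian noise, which is automatic for bounded outcomes. A *binary model* satisfies both assumptions with $r_t\in\{0,1\}$ and $0<v_q<1$.

**Problem.** Memory $i$ is *identifiable* from $S_1,\dots,S_T$ if there are weights $a_1,\dots,a_T$ such that
$$\varphi_i(v)=\sum_{t=1}^T a_t\,v(S_t)\qquad\text{for every $d$-additive }v. \tag{1}$$
This is the source's row-space definition without coordinates. In its notation, $\varphi_i(v)=(\mathbf c^{(i)})^\top\boldsymbol\theta$ and $v(S_t)=(\mathbf X_d\boldsymbol\theta)_t$, so Eq. (1) says exactly that $\mathbf c^{(i)}=\mathbf X_d^\top\mathbf a$.

An *estimator* is a sequence of functions $\hat\varphi_T$ of the log $(q_t,S_t,r_t)_{t\le T}$. As in the source's proof, it is *consistent* for memory $i$ if it converges in probability to $\varphi_i(v)$ under every binary model.

## 3 What Two Agents Reveal

This section states the theorem, gives the pair that proves it, and compares the argument with the original. Proofs are collected in Appendix B.

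**Theorem 1 (Behnam, 2026, Theorem 1).** *Suppose that $|S_t|=k$ for all $t$. For every memory $i$ and every resolution $d\ge 1$:*

*(a) memory $i$ is not identifiable, whatever the length $T$ of the log;*

*(b) over binary models, $\varphi_i$ has no consistent estimator.*

**The pair.** Both parts follow from the functions
$$u(S)=\frac{k+1}{n+2},\qquad w(S)=\frac{|S|+1}{n+2}. \tag{2}$$
Each memory is worth $0$ under $u$ and $1/(n+2)$ under $w$, although $u=w$ on every set that can be retrieved. The offsets $1$ and $2$ serve only to keep the probabilities strictly between $0$ and $1$. Table 2 shows which steps this pair removes.

**Table 2:** The two proofs of Theorem 1.

| Task | Behnam (2026, Appendix B.2) | This note |
|---|---|---|
| Find a witness | A kernel vector for (a), lifted to a perturbed family for (b) | One pair for both |
| Refute identifiability | A kernel identity and the estimability lemma | Substitute into Eq. (1) |
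| Keep probabilities valid | A margin $\epsilon$ common to all queries and a step $s<\epsilon/n$ | The numerators lie in $[1,n+1]$ |
| Find the Shapley values | Compute dividends, average over queries, apply Harsanyi's formula | Marginal contributions are constant |
| Match the logs | The law of a general model depends only on sets of size $k$ | Both agents toss one coin |

**Other starting models.** The original argument aims at an intermediate fact that our proof does not need: any given model has an indistinguishable twin. It relies on an $\epsilon>0$ with $\epsilon\le v_q(S)\le1-\epsilon$ for all $q$ and $S$. With infinitely many queries there may be no such $\epsilon$, as $v_q\equiv1/(q+1)$ for $q=1,2,\dots$ shows. This does not threaten the theorem, and the intermediate fact can be recovered by letting the step depend on the query.

**Proposition 1 (Every model has a twin).** *For every binary model there is another, of the same resolution, in which every memory has a strictly larger value and the log has the same law under every retrieval rule of size $k$.*

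## 4 Conclusion

A log with one retrieval size cannot distinguish a store of useless memories from a store of equally helpful ones. This single example gives both the failure of identifiability and the failure of consistency. The two agents are additive, monotone and independent of the query, so assuming any of these properties would not restore either one.

## References

A. Behnam. Top-$k$ retrieval leaves memory value undetermined. arXiv:2611.03289, 2026.

A. Behnam and B. Wang. Causal Memory Policy: Making memory utility identifiable by intervening on retrieval. arXiv:2610.02070, 2026.

A. Gabrielsen. Consistency and identifiability. *Journal of Econometrics*, 8:261–263, 1978.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53, 1973.

H. Scheffé. Experiments with mixtures. *Journal of the Royal Statistical Society, Series B*, 20:344–360, 1958.

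L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, pp. 307–317. Princeton University Press, 1953.

G. Uribarri and A. Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

# Appendix

## A Related Work

The argument draws on three lines of work. None of their results is used as a step in the proofs.

**Memory valuation.** The theorem, its setting and the direction $|S|-k$ are due to Behnam (2026), whose proof of (b) also ends by comparing two models with the same law. In that paper's terms, $w$ is the constant model $u$ moved by $s=1/(n+2)$ in that direction. Our step is to fix this pair at the outset, after which the supporting lemmas are unnecessary. Behnam and Wang (2026) treat a different failure, caused by a memory that is never retrieved. Theorem 1 applies even when every set of size $k$ is retrieved often.

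**Fixed totals.** In mixture experiments the proportions of the ingredients have a fixed sum, so an intercept cannot be separated from a common shift of the linear effects (Scheffé, 1958). A fixed retrieval size is an instance of this classical confounding.

**Indistinguishable pairs.** That a consistent estimator cannot separate two models with the same law is standard (see Gabrielsen, 1978). It is the extreme case of the two-point method associated with Le Cam (1973). For Shapley values, Uribarri and Matakos (2026) use games that agree on all evaluated coalitions to bound how many evaluations an exact method needs.

## B Proofs

### B.1 A fixed retrieval size

*Proof of Theorem 1.* Let
$$u(S)=\frac{k+1}{n+2},\qquad w(S)=\frac{|S|+1}{n+2}.$$
Both take values in $(0,1)$, and both have the form $a+b|S|$, so they are $d$-additive. Every marginal contribution is $0$ under $u$ and $1/(n+2)$ under $w$. Hence $\varphi_i(u)=0$ and $\varphi_i(w)=1/(n+2)$.

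(a) Since $u(S_t)=w(S_t)$ for all $t$, the right side of Eq. (1) is the same for $u$ and $w$, while the left side is not.

(b) Take $v_q=u$ for all $q$, or $v_q=w$ for all $q$. In either model, each outcome is a fresh toss of a coin with success probability $(k+1)/(n+2)$. The same queries, retrieval rule and tosses therefore generate both logs, and an estimator computed from them cannot converge in probability to both $0$ and $1/(n+2)$. ∎

### B.2 Other starting models

This subsection is not needed for Theorem 1.

*Proof of Proposition 1.* Given a binary model $(v_q)$, put
$$m_q=\min_{S\subseteq[n]}\min\{v_q(S),\,1-v_q(S)\}>0,\qquad \tilde v_q=v_q+m_q\,(w-u).$$
Since $|w-u|<1$, each $\tilde v_q$ takes values in $(0,1)$. With $m=\mathbb E_q\,m_q>0$, the average is $\tilde v=v+m(w-u)$. It is $d$-additive, and $\varphi_i(\tilde v)=\varphi_i(v)+m/(n+2)$ for every $i$.

On sets of size $k$ we have $\tilde v_q=v_q$. Each episode thus has the same conditional law given the past in both models, and by induction on $T$ the logs have the same law. ∎
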